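\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round,authoryear]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\circum}{circumcenter}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{On the worst-case rate of the circumcentered--reflection method\\ from arbitrary starting points}
\author{Claude}
\date{Autonomous unpublished manuscript}

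\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $U,V\subseteq\RR^n$ be subspaces with $\dim U\le\dim V$, Friedrichs angle $\theta_F$, and largest principal angle $\theta_p$. Put $a=\sin^2\theta_F$ and $b=\sin^2\theta_p$. \citet{BC2026} proved that the circumcentered--reflection method (CRM), when started in $V$, has the sharp rate $(b-a)/(b+a)$, and asked for the worst-case rate from a general starting point. We determine the logarithm of that rate up to absolute constant factors, for all $a\le b/2$: the rate is $\exp(-\Theta(a/b^{2/3}))$. The upper bound holds for every pair of subspaces and every starting point. The lower bound is attained by an orbit in $\RR^6$ that is periodic up to scaling. Thus CRM benefits from a small largest principal angle wherever it is started, and omitting the projection onto $V$ multiplies the worst-case iteration count by a factor of order $b^{-1/3}$. For $\theta_p\le\pi/4$ we also give a closed-form bound on the asymptotic rate, valid from every starting point, that never exceeds $\cos^2\theta_F$.
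\end{abstract}

\section{Introduction}

\subsection{The problem and the known rates}

Given subspaces $U,V\subseteq\RR^n$ with $V\not\subset U$ and a point $x_0$, we seek $\bar x_0\coloneqq P_{U\cap V}(x_0)$ using the reflections $R_U=2P_U-\Id$ and $R_V=2P_V-\Id$. The circumcentered--reflection method of \citet{BBS2018a} is the iteration
\[
 x_{k+1}=C_T(x_k),\qquad C_T(x)\coloneqq\circum\{x,R_Ux,R_VR_Ux\}.
\]
The principal angles $\theta_1\le\dots\le\theta_p$, with $p=\dim V$, are the arccosines of the singular values of $P_U|_V$. The smallest positive one is the Friedrichs angle $\theta_F$. We write
\[
 c_F\coloneqq\cos\theta_F,\qquad a\coloneqq\sin^2\theta_F,\qquad
 b\coloneqq\norm{P_U-P_V}^2=
 \begin{cases}\sin^2\theta_p,&\dim U\le\dim V,\\ 1,&\dim U>\dim V.\end{cases}
\]

Alternating projections have rate $c_F^2$ \citep{KW1988}, and the Douglas--Rachford method has rate $c_F$ \citep{BCNPW2014}. For small $a$, both need on the order of $1/a$ steps per digit of accuracy, whatever the value of $\theta_p$. CRM started in $U+V$ has rate at most $c_F$ \citep{BBS2018a}. Under the stronger hypothesis $x_0\in V$, \citet[Theorem~1.1]{BC2026} obtained the sharp rate
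\[
 \rho_V=\frac{\sin^2\theta_p-\sin^2\theta_F}{\sin^2\theta_p+\sin^2\theta_F},
\]
which is much better when $\theta_p$ is small. That paper reports experiments in which $\rho_V$ is not reached from starting points outside $V$. Its final section asks for the worst-case rate in that situation, and in particular whether it equals $c_F$.

\subsection{Main result: from the circumradius to the exponent $2/3$}

We remove the hypothesis $x_0\in V$ and find how much of the dependence on $\theta_p$ survives. Off $V$, CRM is no longer a linesearch for a self-adjoint operator, so Kantorovich's inequality does not apply. We follow the triangles $\{x_k,R_Ux_k,R_VR_Ux_k\}$ over many steps instead, in three stages.

First, a step lowers the squared error by the squared circumradius, and the triangle is governed by an exact recurrence for two vectors in $U^\perp$ (Lemma~\ref{lem:step}). Second, while the suitably normalized circumradius stays below a threshold of order $b^{-1/3}$, one scalar attached to the triangle drifts at unit speed and another hardly moves. This forces a fixed fraction of the steps to have normalized circumradius at least of order $b^{-1/3}$ (Lemmas~\ref{lem:drift} and~\ref{lem:block}). Third, the drift can be undone. A well-aimed orbit passes close to $V$, takes one long step, and leaves with a small circumradius again. We construct an orbit that does this forever.

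\begin{theorem}[Sharp order of the rate of CRM on $\RR^n$]\label{thm:main}
There are absolute constants $c,C>0$ with the following properties.
\begin{enumerate}
\item[\rm(i)] For all subspaces $U,V\subseteq\RR^n$ with $V\not\subset U$ and every $x_0\in\RR^n$,
\[
 \norm{x_k-\bar x_0}\le 2\exp\Bigl(-c\,\frac{a}{b^{2/3}}\,k\Bigr)\norm{x_0-\bar x_0}\qquad(k\ge0).
\]
\item[\rm(ii)] Whenever $0<2a\le b\le1$, there are three-dimensional subspaces $U,V\subset\RR^6$ with $\sin^2\theta_F=a$ and $\sin^2\theta_p=b$, and a point $x_0\ne\bar x_0$, such that
\[
 \norm{x_k-\bar x_0}\ge \exp\Bigl(-C\,\frac{a}{b^{2/3}}\,k\Bigr)\norm{x_0-\bar x_0}\qquad(k\ge0).
\]
\end{enumerate}
\end{theorem}

For $\dim U\le\dim V$ and $a\le b/2$, the worst-case number of steps per digit is therefore of order $\sin^{4/3}\theta_p/\sin^2\theta_F$. As $\theta_p\to0$, this improves by an unbounded factor on every bound that depends on $\theta_F$ alone. Part~(ii) shows that the order $b/a$ available on $V$ cannot be recovered. The theorem identifies the order and not the exact rate. Our proof gives $c=10^{-6}$, which we have not tried to optimize, and it gives no value for $C$.

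\subsection{Relation to prior work}

The closest result is that of \citet{BC2026}, which we use for orbits that enter $V$. The constant $\rho_V$ arose earlier for relaxed alternating projections and a linesearch variant \citep{BCNPW2016}. Linear convergence of CRM from every starting point is due to \citet{BBS2018b} and was extended to families of isometries by \citet{BOW2021}. Those proofs compare one CRM step with one step of a fixed linear map. We know of no earlier estimate for general starting points that improves as $\theta_p$ decreases.

The study of normalized iterates as a dynamical system goes back to the work of \citet{Akaike1959} and \citet{Forsythe1968} on steepest descent. The map $\Psi_s$ of Section~\ref{ssec:flow} is Akaike's transformation followed by a gradient flow. \citet{LW2026} used orbits that are periodic up to scaling to obtain counterexamples for cyclic steepest descent.

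\subsection{Complementary results and their purpose}

Since the constant $c$ is small, we add a bound that is informative at moderate angles. If $b\le1/2$, the asymptotic rate from every starting point is at most
\begin{equation}\label{eq:rhohat}
 \hat\rho\coloneqq\frac{b+\sin2\theta_p-a}{b+\sin2\theta_p+a}\le c_F^2
\end{equation}
(Proposition~\ref{prop:explicit}). In particular, $c_F$ is not the worst-case asymptotic rate anywhere in this range. Example~\ref{ex:dim} shows that $b$ cannot be replaced by $\sin^2\theta_p$ when $\dim U>\dim V$. Table~\ref{tab:rates} compares the iteration counts.

\begin{table}[htbp]
\centering
\begin{tabular}{lll}
\toprule
Method & Steps per digit & Reference\\
\midrule
Alternating projections & $\Theta(1/a)$ & \citet{KW1988}\\
CRM from $U+V$ & $O(1/a)$ & \citet{BBS2018a}\\
CRM from $V$ & $\Theta(b/a)$ & \citet{BC2026}\\
\midrule
CRM from $U+V$ or from $\RR^n$ & $\Theta(b^{2/3}/a)$ & Theorem~\ref{thm:main}\\
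\bottomrule
\end{tabular}
\caption{Worst-case iteration counts for $\dim U\le\dim V$ and $a\le b/2$.}
\label{tab:rates}
\end{table}

\subsection{Organization}

Section~\ref{sec:prelim} states the known facts we need. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two parts of Theorem~\ref{thm:main}. Section~\ref{sec:special} contains the complementary results, and Section~\ref{sec:end} records what remains open.

\section{Preliminaries}\label{sec:prelim}

\begin{fact}[\citealp{BBS2018a}]\label{fact:BBS}
For every $x\in\RR^n$, the point $C_T(x)$ is the orthogonal projection of any element of $U\cap V$ onto $W_x\coloneqq\aff\{x,R_Ux,R_VR_Ux\}$. Moreover, $P_{U\cap V}(C_T(x))=P_{U\cap V}(x)$.
\end{fact}

\begin{fact}[{\citealp[Theorems~1.1 and~3.2]{BC2026}}]\label{fact:V}
For $v\in V$ and $\bar v=P_{U\cap V}(v)$, we have $C_T(v)\in V$ and $\norm{C_T(v)-\bar v}\le\rho_V\norm{v-\bar v}$. If also $v\notin U$, then
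\[
 C_T(v)=v-\frac{\scal v{Mv}}{\norm{Mv}^2}\,Mv,\qquad M\coloneqq(\Id-P_VP_U)|_V.
\]
\end{fact}

The map $C_T$ commutes with translations by elements of $U\cap V$. From now on we therefore work in $(U\cap V)^\perp$, so that $\bar x_0=0$. Set
\[
 A\coloneqq P_{U^\perp},\quad B\coloneqq P_{V^\perp},\quad G\coloneqq(P_U-P_V)^2,\quad
 D\coloneqq\tfrac12(\Id-R_VR_U)=BP_U+P_VA.
\]
The space $(U\cap V)^\perp$ is the orthogonal sum of $U^\perp\cap V^\perp$, $U\cap V^\perp$, $U^\perp\cap V$, and planes that meet $U$ and $V$ in two lines at a principal angle $\theta\in(0,\pi/2)$ \citep{Halmos1969}. On these summands $G$ is multiplication by $0$, $1$, $1$, and $\sin^2\theta$, respectively. Hence $G$ commutes with $P_U$ and $P_V$, $\norm G=b$, the nonzero eigenvalues of $G$ are at least $a$, and
\begin{equation}\label{eq:G}
 D^*D=G,\qquad ADA=GA,\qquad BP_UB=GB.
\end{equation}

To a point $x$ we attach $x^+\coloneqq C_T(x)$, the circumradius $\ell\coloneqq\norm{x-x^+}$, and the vectors
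\[
 g\coloneqq Ax,\quad d\coloneqq Dx,\quad q\coloneqq d-g=BR_Ux,\quad
 w\coloneqq Ad,\quad h\coloneqq P_Ud=P_Uq.
\]
The sides of the CRM triangle are $2g$, $2q$, and $2d$, and $d=w+h$. We call $x$ \emph{nondegenerate} if $g$ and $d$ are linearly independent. In that case $r$ denotes the component of $w$ orthogonal to $g$. A superscript $+$ marks the quantities attached to $x^+$.

\section{From the circumradius to the upper bound}\label{sec:upper}

\subsection{The CRM step as a recurrence in $U^\perp$}

\begin{lemma}[One step]\label{lem:step}
For every $x$,
\begin{equation}\label{eq:basic}
 \norm g,\norm q,\norm d\le\ell,\quad \norm h\le\sqrt b\,\norm q,\quad
 \norm x^2=\norm{x^+}^2+\ell^2,\quad a\norm{x^+}^2\le\norm d^2.
\end{equation}
If $x$ is degenerate, then $C_T^2(x)\in V$. Otherwise, put
\begin{equation}\label{eq:beta}
 \beta\coloneqq\frac{\scal w{w-g}+\norm h^2}{\norm r^2+\norm h^2}.
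\end{equation}
Then $|\beta|\,\norm q\,\norm d\le\ell^2$, and
\begin{equation}\label{eq:rec}
 g^+=-\beta r,\qquad w^+=w-G\bigl(g+\beta r+\beta(w-g)\bigr),\qquad
 \ell^2=\norm g^2+\beta^2\norm{r+h}^2.
\end{equation}
\end{lemma}

\begin{proof}
The first three relations in \eqref{eq:basic} follow, in order, from the fact that a chord is no longer than a diameter, from \eqref{eq:G}, and from Fact~\ref{fact:BBS}. The component of $x$ in $\ker G=U^\perp\cap V^\perp$ has norm at most $\norm g\le\ell$. The complementary component has squared norm at most $\scal x{Gx}/a=\norm d^2/a$. This gives the fourth relation.

If $g=0$, then $x\in U$ and $x^+=P_Vx$. If $g\ne0$ and $d\in\RR g$, then $x^+=x-g\in U$. In both cases $C_T^2(x)\in V$.

For nondegenerate $x$, the vectors $g$ and $r+h$ form an orthogonal basis of $W_x-x$. Since $\scal xg=\norm g^2$ and $\scal xd=\norm d^2$, we have $\scal x{r+h}=\norm d^2-\scal gd$. Projecting $0$ onto $W_x$ therefore gives $x^+=x-g-\beta(r+h)$. This yields the formulas for $g^+$ and $\ell$. The formula for $w^+$ follows from \eqref{eq:G}, because $ADh=ABP_Uq=GAq=G(w-g)$. Finally, the circumradius of a triangle is the product of its sides divided by four times its area. Here this reads $\ell=\norm q\norm d/\norm{r+h}$. Combine it with $|\beta|\norm{r+h}\le\ell$.
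\end{proof}

\subsection{Short steps cannot persist}

Assume $b\le1/10$ in this subsection, and let $\Lambda\coloneqq(10b)^{-1/3}\ge1$. For nondegenerate $x$ with $w\ne0$, define
\[
 \lambda\coloneqq\frac{\ell}{\norm w},\qquad
 \omega\coloneqq\frac{\scal gw}{\norm w^2},\qquad
 \psi\coloneqq\frac{\min\{\norm{w-r},\norm r\}}{\norm w}.
\]
Note that $\lambda\ge\max\{1,|\omega|\}$. Put $\lambda\coloneqq\infty$ if $w=0$. The step from $x$ is \emph{short} if $\lambda\le\Lambda$, and \emph{long} otherwise.

\begin{lemma}[Drift]\label{lem:drift}
If $x$ is nondegenerate and $w\ne0$, then
\begin{equation}\label{eq:psi-up}
 \lambda\psi\le2+3|\omega|.
\end{equation}
If, in addition, the step is short and $x^+$ is nondegenerate, then $w^+\ne0$ and
\begin{equation}\label{eq:drift}
 \lambda\psi\ge|\omega|-2,\qquad \tfrac12\le\omega-\omega^+\le\tfrac32,\qquad
 |\psi^+-\psi|\le\frac1{2\Lambda}.
\end{equation}
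\end{lemma}

\begin{proof}
Scale $x$ so that $\norm w=1$. Then $\norm g\norm{w-r}=|\omega|$, and \eqref{eq:beta} gives
\[
 |\beta|\norm{r+h}\le\frac{1+|\omega|}{\norm{r+h}}+\norm h.
\]
As $\lambda\le\norm g+|\beta|\norm{r+h}$ and $\norm h\le\sqrt b\,\lambda$, we obtain $\lambda\psi\le1+2|\omega|+\sqrt b\,\lambda\psi$. This implies \eqref{eq:psi-up}.

Lemma~\ref{lem:step} gives $|\beta|\norm q\le\lambda^2$, $\norm{g+\beta r}\le\lambda$, and $\norm{w-g}\le\norm q$. By \eqref{eq:rec} and \eqref{eq:beta},
\begin{equation}\label{eq:errors}
 \norm{w^+-w}\le2b\lambda^2,\qquad
 |\scal{g^+}w-\omega+1|=|\beta-1|\norm h^2\le2b\lambda^3.
\end{equation}
For a short step both bounds are at most $1/5$. In particular, $\norm{w^+}\ge4/5$. The vector $g^+$ is parallel to $r$ and has norm at most $\lambda$, so $\lambda\norm r\ge|\scal{g^+}w|\ge|\omega|-2$. Also $\lambda\norm{w-r}\ge|\omega|$. This proves the first claim in \eqref{eq:drift}.

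Next, $w^+/\norm{w^+}^2$ lies at distance $\norm{w^+-w}/\norm{w^+}\le3b\lambda^2$ from $w$. Together with \eqref{eq:errors}, this gives $|\omega^+-\omega+1|\le5b\lambda^3\le1/2$.

Finally, replacing $g$ by the nonzero vector $g^+$ interchanges the parallel and orthogonal components of $w$, and so leaves $\psi$ unchanged. The lengths of these components are $1$-Lipschitz functions of $w$. Hence
\[
 |\psi^+-\psi|\le\bigl\lVert w^+/\norm{w^+}-w\bigr\rVert\le4b\lambda^2\le\frac1{2\Lambda}.\qedhere
\]
\end{proof}

\begin{lemma}[Average circumradius]\label{lem:block}
Let $x_0,\dots,x_{k-1}$ be nondegenerate, and put $\bar\lambda_j\coloneqq\min\{\lambda_j,\Lambda\}$. Then
\[
 \sum_{j<k}\bar\lambda_j^2\ge\frac{\Lambda^2}{3\cdot87^2}\,(k-4\Lambda-1).
\]
\end{lemma}

\begin{proof}
Along consecutive short steps, $\omega$ stays in $[-\Lambda,\Lambda]$ and decreases by at least $1/2$ each time. Such a run has at most $4\Lambda+1$ terms. Discard the final run, and divide the remaining indices into blocks, each consisting of $L\ge0$ short steps followed by a long step. It suffices to show that $\bar\lambda^2$ has mean at least $\Lambda^2/(3\cdot87^2)$ on each block. For $L<32$, the long step alone ensures this.

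Let $L\ge32$, let $j$ be the index of the long step, and let $i<j$ belong to the block. By \eqref{eq:psi-up} at $j$ and \eqref{eq:drift} at $i,\dots,j-1$,
\[
 \Lambda\psi_i\le\Lambda\psi_j+L/2\le2+3|\omega_j|+L/2\le2+3|\omega_i|+5L.
\]
The numbers $\omega_i$ are at least $1/2$ apart. Therefore at least $L/2-1\ge(L+1)/3$ of them satisfy $|\omega_i|\ge L/8\ge4$. For these indices, $\Lambda\psi_i\le\frac{87}2|\omega_i|$ and $\lambda_i\psi_i\ge\frac12|\omega_i|$. Thus $\lambda_i\ge\Lambda/87$.
\end{proof}

\subsection{The rate}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take $c=10^{-6}$. By \eqref{eq:basic}, every step satisfies $(1+a)\norm{x^+}^2\le\norm x^2$, and hence $\norm{x^+}\le\exp(-a/4)\norm x$. This settles the case $b>1/10$.

Let $b\le1/10$. At a nondegenerate point, $\norm d^2/\ell^2\le\lambda^{-2}+b\le2/\bar\lambda^2$, since $b\Lambda^2\le1$. By \eqref{eq:basic} and $a\bar\lambda^2\le1$,
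\[
 \norm x^2\ge\Bigl(1+\frac{a\ell^2}{\norm d^2}\Bigr)\norm{x^+}^2
 \ge\exp(a\bar\lambda^2/4)\norm{x^+}^2.
\]
Up to the first degenerate iterate, Lemma~\ref{lem:block} now gives
\[
 \norm{x_k}\le\exp\bigl(-cab^{-2/3}(k-4\Lambda-1)\bigr)\norm{x_0}.
\]
Two steps after a degenerate iterate the orbit lies in $V$. From then on, each step contracts by $\rho_V\le(b-a)/(b+a)\le\exp(-cab^{-2/3})$. The last display thus holds for all $k$ with $4\Lambda+3$ in place of $4\Lambda+1$. Since $ab^{-2/3}(4\Lambda+3)\le5$, the claim follows.
\end{proof}

\section{Sharpness: a slow periodic orbit}\label{sec:lower}

Let $0<2a\le b\le1$, and put
\[
 \eps\coloneqq\frac{b-a}2\in[b/4,b/2),\qquad \kappa\coloneqq\frac{b+a}{b-a}\in(1,3].
\]
Write $\RR^6$ as an orthogonal sum of three planes, indexed by $j\in\{-1,0,1\}$. In plane $j$ choose two lines whose angle has squared sine $\eps(\kappa+j)$. Let $U$ be spanned by the first lines and $V$ by the second ones.

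If $f_a,f_b\in V$ are unit eigenvectors of $M$ for $a$ and $b$, then Fact~\ref{fact:V} gives
\[
 C_T(\sqrt b\,f_a\pm\sqrt a\,f_b)=\rho_V(\sqrt b\,f_a\mp\sqrt a\,f_b).
\]
As $\rho_V\ge\exp(-3a/b)$, this proves Theorem~\ref{thm:main}(ii) when $b$ exceeds any fixed positive constant. We may thus assume that $\eps$ is small. All $O(\cdot)$ and $o(\cdot)$ terms below refer to $\eps\to0$. They are uniform in $\kappa$ and on compact sets of the parameters $\nu,s,\bar e$ introduced later.

Identify $U^\perp$ with $\RR^3$. There,
\[
 G=\eps(\Gamma+\kappa),\qquad\Gamma\coloneqq\diag(-1,0,1).
\]
Inspecting each plane shows that $x\mapsto(g,w)$ is a linear bijection onto $\RR^3\times\RR^3$, and that
\[
 E\coloneqq\norm h^2=\scal{w-g}{G(\Id-G)^{-1}(w-g)}.
\]
In these coordinates $C_T$ commutes with scalars and with diagonal sign matrices. The latter correspond to isometries of $\RR^6$.

A \emph{state} is a pair of the form
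\[
 g=-\mu e,\qquad w=\xi e+\eta f,\qquad e,f\text{ orthonormal},\quad\mu,\eta>0.
\]
It is nondegenerate, and we call it \emph{normalized} if $\norm w=1$. For a state, Lemma~\ref{lem:step} reads
\begin{equation}\label{eq:state}
\begin{gathered}
 \beta=1+\frac{\xi(\xi+\mu)}{\eta^2+E},\qquad \alpha\coloneqq(\beta-1)\mu+\beta\xi,\\
 g^+=-\beta\eta f,\qquad w^+=w-G(\alpha e+2\beta\eta f).
\end{gathered}
\end{equation}

Our orbit alternates between a slow phase and a return. The slow phase lasts on the order of $\eps^{-1/3}$ steps and drives $\xi$ to $O(\eps)$. The return takes two or three steps and starts the next slow phase. We first describe the limit $\eps\to0$.

\subsection{The limiting flow and a two-cycle}\label{ssec:flow}

Let $\cS$ be the set of unit vectors in $\RR^3$ with positive entries. For $\nu\in\cS$, put $t=t(\nu)\coloneqq\scal\nu{\Gamma\nu}\in(-1,1)$ and $m\coloneqq(\Gamma-t)\nu\ne0$. Let $n(\sigma)$ and $v(\sigma)$ be the unit vectors in the directions of $\exp(\sigma\Gamma)\nu$ and $\exp(-\sigma\Gamma)m$. They are orthogonal. Expansion along the first column shows that
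\[
 \det\bigl(\exp(\sigma\Gamma)\nu,\ \exp(-\sigma\Gamma)m,\ \Gamma\exp(-\sigma\Gamma)m\bigr)
\]
is the product of the entries of $\nu$ times $2\bigl(1+t\sinh2\sigma+t^2(\cosh2\sigma-1)\bigr)$. This is positive for $0\le\sigma\le2/5$. On that interval there is thus a unique unit vector $u(\sigma)$, orthogonal to $n(\sigma)$ and $v(\sigma)$, with
\[
 \gamma(\sigma)\coloneqq\scal{u(\sigma)}{\Gamma v(\sigma)}\in(0,1].
\]
It is smooth in $(\nu,\sigma)$. Given $s\in(0,2/5)$, define
\[
 \phi(\sigma)\coloneqq\int_\sigma^s\gamma,\qquad
 e(\sigma)\coloneqq v\sin\phi+u\cos\phi,\qquad f(\sigma)\coloneqq v\cos\phi-u\sin\phi.
\]
Then $v=e\sin\phi+f\cos\phi$. With $\Pi\coloneqq\Id-ee^\top-ff^\top$, we have
\begin{equation}\label{eq:ode}
 \dot v=-(\Gamma-\scal v{\Gamma v})v,\qquad\dot e=-\Pi\Gamma e,\qquad\dot f=-\Pi\Gamma f.
\end{equation}
Indeed, $\scal{\dot e}f=\dot\phi+\gamma=0$ and $\scal{\dot e}n=-\scal e{\dot n}=-\scal{\Gamma e}n$, and likewise for $f$. Finally, set
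\[
 Y(\sigma)\coloneqq\int_0^\sigma\frac6{\sin\phi\cos\phi},\qquad
 \mathcal T(\nu,s)\coloneqq\int_0^sY^{-2/3},\qquad \Psi_s(\nu)\coloneqq|v(s)|.
\]
The absolute value is taken entrywise, so $\Psi_s(\nu)\in\cS$ if $t(\nu)\ne0$. The number $\mathcal T$ will be the rescaled duration of a slow phase.

\begin{lemma}[A nondegenerate two-cycle]\label{lem:cycle}
There are $\mathcal T_1,\mathcal T_2>0$ for which the system
\begin{equation}\label{eq:cycle}
 \Psi_{s_i}(\nu_i)=\nu_{i+1},\qquad\mathcal T(\nu_i,s_i)=\mathcal T_i\qquad(i=1,2,\text{ indices modulo }2)
\end{equation}
has a solution $(\nu_i^*,s_i^*)_{i=1,2}\in(\cS\times(0,2/5))^2$ with invertible Jacobian.
\end{lemma}

\begin{proof}
\emph{A surface of two-cycles.} Let $0\le s_1<s_2<2/5$, $\bar s=s_1+s_2$, and $\delta=\exp(s_2-s_1)>1$. The polynomial
\[
 Q(x)=1-x\sinh\bar s-x^2(1+\cosh\bar s)
\]
satisfies $Q(0)=1$ and $Q(\pm1)=-\exp(\pm\bar s)$. It has roots $t_1\in(-1,0)$ and $t_2\in(0,1)$. The numbers $(X_{-1},X_0,X_1)=(-\delta,\delta-1,1)$ satisfy
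\[
 \sum_jX_j=0,\qquad\sum_jX_jQ(j)\exp(-2s_1j)=0.
\]
Let $\nu_1\in\cS$ have squared entries proportional to the positive numbers $X_j/(j-t_1)$, and put $\nu_2=\Psi_{s_1}(\nu_1)$. The two identities say that $t(\nu_1)=t_1$ and $t(\nu_2)=t_2$. Since $|Q(j)|\exp(-\bar sj)=1$ for each $j$, we get $\Psi_{s_2}(\nu_2)=\nu_1$.

\emph{The four equations involving $\Psi$ have full rank on this surface.} Eliminate $\nu_2$, and use the logarithms of the entries, modulo constant vectors, as coordinates on $\cS$. The remaining equation is $F=0$, where
\[
 F_j=\log|j-t(\nu_1)|+\log|j-t(\Psi_{s_1}(\nu_1))|-(s_1+s_2)j.
\]
At fixed $\nu_1$ we have $\partial_{s_1}t(\Psi_{s_1}(\nu_1))=-2\norm{(\Gamma-t_2)\nu_2}^2\ne0$. So $\partial_{s_1}F$ and $\partial_{s_2}F$ span the same space as $(j)_j$ and $(1/(j-t_2))_j$. These vectors are independent modulo constants, because a nonzero quadratic cannot have three roots.

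It remains to find a point of the surface, with $s_1>0$, at which the map
\begin{equation}\label{eq:times}
 (s_1,s_2)\mapsto\bigl(\mathcal T(\nu_1,s_1),\mathcal T(\nu_2,s_2)\bigr)
\end{equation}
has invertible derivative.

\emph{The durations.} For $\upsilon\in[0,1]$, the angle $\phi(s\upsilon)$ is $s(1-\upsilon)$ times the mean of $\gamma$ over $[s\upsilon,s]$. Hence $\sin\phi\cos\phi=s(1-\upsilon)/H(\upsilon,\nu,s)$, where $H\ge1$ is smooth on $[0,1]\times\cS\times[0,2/5)$. It follows that $\mathcal T=s\widetilde{\mathcal T}$, with
\[
 \widetilde{\mathcal T}(\nu,s)=\int_0^1\Bigl(6\int_0^\upsilon\frac{H(\upsilon',\nu,s)}{1-\upsilon'}\,d\upsilon'\Bigr)^{-2/3}d\upsilon\in(0,1).
\]
The derivatives of the outer integrand in $(\nu,s)$ are locally $O(\upsilon^{-2/3})$, so $\widetilde{\mathcal T}$ is $C^1$ up to $s=0$. At $s_1=0$, the Jacobian determinant of \eqref{eq:times} is therefore $\widetilde{\mathcal T}(\nu_1,0)$ times the derivative of $s_2\mapsto\mathcal T(\nu_2,s_2)$ along the edge $s_1=0$. This function lies in $(0,s_2)$, so it is not constant. The determinant is thus nonzero at some $(0,s_2)$. By continuity it is nonzero at $(s_1,s_2)$ for small $s_1>0$.
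\end{proof}

\subsection{The slow phase}

For a normalized state with $\xi>0$, write
\[
 y\coloneqq\frac\mu\eta,\qquad\Delta\coloneqq\frac1{\xi\eta},\qquad z\coloneqq y+\Delta,\qquad
 \vartheta\coloneqq\eps z^2,\qquad\cE\coloneqq\eps z\Delta+\vartheta^2.
\]
Two CRM steps amount to an Euler step of length $\vartheta$ for \eqref{eq:ode}.

\begin{lemma}[Two steps]\label{lem:two}
Suppose that a normalized state satisfies
\begin{equation}\label{eq:region}
 \xi\ge\eps^{3/8},\qquad\eta\ge1/2,\qquad y\le10\eps^{-3/8}.
\end{equation}
Two steps, followed by division by a factor $1+O(\vartheta)$, produce a normalized state with
\begin{equation}\label{eq:euler}
\begin{aligned}
 w''&=w-\vartheta(\Gamma-\scal w{\Gamma w})w+O(\cE),\qquad& y''&=y+(2+o(1))\Delta,\\
 e''&=e-\vartheta\Pi\Gamma e+O(\cE),& f''&=f-\vartheta\Pi\Gamma f+O(\cE).
\end{aligned}
\end{equation}
Both steps start from states and have $\ell=O(z)$. If $\scal{\Gamma e}f\ge0$, then also
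\begin{equation}\label{eq:xi}
 \xi''\le\xi-\tfrac14\vartheta\scal{\Gamma e}f+O(\xi\vartheta+\vartheta^2).
\end{equation}
\end{lemma}

\begin{proof}
We first analyze one step, assuming only that $\xi>0$ and that $\vartheta$ is small. Since $(1+\mu)/\eta\le z$, we have $E=O(\eta^2\vartheta)$. Also $1+\xi(\xi+\mu)/\eta^2=\xi z/\eta$. Thus \eqref{eq:state} gives
\[
 1\le\beta=\frac{\xi z}\eta\bigl(1+O(\vartheta)\bigr),\qquad \eps\beta(1+\mu)=O(\xi\vartheta),\qquad\ell=O(z).
\]
Both $\beta$ and $\mu$ are $O(\xi z\Delta)$, and $\beta\mu=\xi z(z-\Delta)(1+O(\vartheta))$. Therefore $\eps\alpha=\xi(\vartheta+O(\cE))$ and
\begin{equation}\label{eq:half}
 w^+=w-\xi\bigl(\vartheta(\Gamma+\kappa)e+O(\cE)\bigr).
\end{equation}
Note that $\cE=O(\vartheta)$. The new pair is a state, and its normalization has
\begin{equation}\label{eq:half2}
 e'=f,\quad f'=e-\vartheta\Pi\Gamma e+O(\cE),\quad
 \xi'=\eta+O(\vartheta),\quad\eta'=\xi(1+O(\vartheta)).
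\end{equation}

The estimate for $y'$ uses a cancellation. We have
\[
 E=\mu^2\scal{Ge}e+O(\eps(1+\mu)),\qquad
 \scal{w^+}e=\xi-(\beta-1)\mu\scal{Ge}e+O(\eps\beta).
\]
With $(\beta-1)(\eta^2+E)=\xi^2+\xi\mu$, these give
\[
 \mu\scal{w^+}e=\mu\xi-(\beta-1)E+O(\vartheta)=\beta\eta^2-1+O(\vartheta).
\]
By \eqref{eq:half}, $\scal{w^+}e=\xi(1+O(\vartheta))$, and the component of $w^+$ orthogonal to $f$ has length $\scal{w^+}e(1+O(\vartheta^2))$. Dividing $\beta\eta$ by this length, we obtain
\begin{equation}\label{eq:y}
 y'=y+\Delta(1+O(\vartheta))+O(z\vartheta^2).
\end{equation}

Under \eqref{eq:region}, $\vartheta=O(\eps^{1/4})$ and $z\vartheta^2=O(\eps^{1/8})$. Hence $y'=y+(1+o(1))\Delta$ and $\Delta'=(1+o(1))\Delta$. Consequently $\vartheta'=\vartheta+O(\cE)$ and $\cE'=O(\cE)$. A second application of \eqref{eq:half}--\eqref{eq:y} proves \eqref{eq:euler}.

For \eqref{eq:xi}, take the inner product of the second update in \eqref{eq:state} with $e''=f'$. Before normalization, the result is
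\[
 \eta'-\eps\alpha'\scal{\Gamma f}{f'}+O(\eps\beta'\eta').
\]
Here $\eps\beta'\eta'=O(\eps z)=O(\xi\vartheta)$, since $\xi z\ge1$. Also $\scal{\Gamma f}{f'}=\scal{\Gamma e}f+O(\vartheta)$ and $\eps\alpha'=O(\vartheta)$. Finally,
\[
 \eps\alpha'\ge\eps(\beta'-1)\mu'\ge\eps\xi'y'^2(1-O(\vartheta))\ge\bigl(\tfrac12-o(1)\bigr)\vartheta.
\]
These estimates and \eqref{eq:half2} give \eqref{eq:xi}.
\end{proof}

\begin{lemma}[Slow phase]\label{lem:slow}
Let $(\nu,s)\in\cS\times(0,2/5)$. Consider a family of normalized initial states with
\begin{equation}\label{eq:launch}
 (w,e,f)=(v(0),e(0),f(0))+o(1),\qquad0<\mu=O(1).
\end{equation}
Give the index $k$ to the normalized state after $2k$ steps. For small $\eps$ there is a first index $K$ with $\xi_K<\eps^{3/8}$, and the following hold.
\begin{enumerate}
\item[\rm(a)] $\eps^{1/3}K=\mathcal T(\nu,s)+o(1)$, $(e_K,f_K)=(u(s),v(s))+o(1)$, and $0<\mu_K=O(\eps^{-3/8})$.
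\item[\rm(b)] During these $2K$ steps, taken without normalization, $\norm w$ stays between two positive constants and $\sum\ell^2=O(1/\eps)$.
\item[\rm(c)] The number $\tau\coloneqq K+\frac12\max\{\eps^{-3/8}\xi_K,-1\}$ depends continuously on the initial state. So does the final state, on each set where $K$ is constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\sigma_k=\sum_{j<k}\vartheta_j$. For now, let $K$ be the first index at which \eqref{eq:region} fails or $\sigma_k>(s+2/5)/2$. It is finite because $\vartheta_k\ge\eps$. By Lemma~\ref{lem:two}, $y_k$ increases and $\sum_{k<K}\Delta_k\le y_K=O(\eps^{-3/8})$. Therefore $\sum_{k<K}\cE_k=O(\eps^{1/4})$. The discrete Gronwall inequality, applied to \eqref{eq:ode} and \eqref{eq:euler}, gives
\begin{equation}\label{eq:track}
 (w_k,e_k,f_k)=(v(\sigma_k),e(\sigma_k),f(\sigma_k))+o(1)\qquad(k\le K).
\end{equation}
In particular, $\xi_k=\sin\phi(\sigma_k)+o(1)$ and $\eta_k=\cos\phi(\sigma_k)+o(1)>1/2$. Since $\xi_{K-1}>0$, we have $\sigma_K\le s+o(1)$. Only the conditions on $\xi$ and $y$ can thus cause the stop.

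Fix a small $\delta>0$. While $\sigma_k\le s-\delta$, the numbers $\Delta_k$ are bounded, and
\[
 \eps(y_{k+1}^3-y_k^3)=(6+o(1))\Delta_k\vartheta_k+O(\eps\Delta_k^3).
\]
The last terms sum to $O(\eps y_K)=o(1)$. Hence $\eps y_k^3=Y(\sigma_k)+o(1)$ up to and including the first index with $\sigma_k>s-\delta$. No stop occurs in this range. The number of indices with $\delta\le\sigma_k\le s-\delta$ is the Riemann sum
\[
 \sum\frac{\vartheta_k}{\eps z_k^2}=\eps^{-1/3}\Bigl(\int_\delta^{s-\delta}Y^{-2/3}+o(1)\Bigr).
\]
As $y_{k+1}-y_k\ge1$, at most $\eps^{-1/3}(Y(\delta)^{1/3}+o(1))$ indices have $\sigma_k<\delta$.

Consider now the indices $k<K$ with $\sigma_k>s-\delta$. For these,
\[
 \xi_k\le\delta+o(1),\qquad\scal{\Gamma e_k}{f_k}=\gamma(s)+O(\delta)+o(1),\qquad\eps y_k^3\ge Y(s/2)-o(1).
\]
For small $\delta$, \eqref{eq:xi} yields constants $c_1,c_2>0$, independent of $\delta$, such that
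\begin{equation}\label{eq:descent}
 \xi_k-\xi_{k+1}\ge c_1\vartheta_k\ge c_2\eps^{1/3}.
\end{equation}
There are thus $O(\delta\eps^{-1/3})$ such indices. Since each has $\xi_k\ge\eps^{3/8}$, the sum of $1/\xi_k$ over them is at most $\eps^{-3/8}+O(\eps^{-1/3}\log(1/\eps))$. It follows that $y_K\le5\eps^{-3/8}$, so the stop is caused by $\xi_K<\eps^{3/8}$. Letting $\eps\to0$ and then $\delta\to0$ proves (a). Part~(b) follows from Lemma~\ref{lem:two} and $\sum\vartheta_k=O(1)$.

For (c), note that $C_T$ is continuous at nondegenerate points. This proves the second assertion. It also shows that $K$ is locally constant unless $\xi_k=\eps^{3/8}$ for some $k<K$. In that event $\vartheta_k\ge\eps^{1/4}$, and \eqref{eq:descent} gives $\xi_{k+1}<-\eps^{3/8}$. Thus $K=k+1$ and $\tau=k+\frac12$. At a nearby initial state, either $K=k+1$ and $\tau=k+\frac12$, or $K=k$ and $\tau=k+\frac12\eps^{-3/8}\xi_k$. The latter value is close to $k+\frac12$.
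\end{proof}

\subsection{The return}

Call $(\nu,s,\bar e)$ \emph{admissible} if $\nu\in\cS$, $0<s<2/5$, and $\bar e=p_1v(0)+p_2u(0)$ is a unit vector with $p_1>0$ and $p_2\ne0$. This is an open condition on $s$ and the orthonormal pair $(\nu,\bar e)$.

\begin{lemma}[Return]\label{lem:return}
There is a continuous function $\zeta=\zeta(\nu,s,\bar e)$ of admissible triples with the following property. Start from
\begin{equation}\label{eq:landing}
 e=\bar e,\qquad f=\nu,\qquad\xi=\eps\zeta,\qquad\eta=\sqrt{1-\xi^2},\qquad|\mu|\le\eps^{-2/5},
\end{equation}
and define the first step by \eqref{eq:state} even if $\mu\le0$. After two or three steps, and multiplication by a scalar whose modulus lies between two positive constants, one obtains a normalized state satisfying \eqref{eq:launch}. This state is continuous in $(\nu,s,\bar e,\mu)$. The steps have $\ell^2=O(1/\eps)$.
\end{lemma}

\begin{proof}
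For bounded $\zeta$, the first step has $E=O(\eps^{1/5})$, $\beta=1+O(\eps^{3/5})$, $\alpha=O(\eps^{1/5})$, and $\ell^2=O(\eps^{-4/5})$. It leads to
\[
 g_1=-(1+o(1))\nu,\qquad w_1=\nu+\eps\zeta\bar e-2G\nu+O(\eps^{6/5}),
\]
with $g_1$ exactly parallel to $\nu$. In the second step, therefore,
\[
 r_1=\eps(\zeta\bar e-2m)+o(\eps),\qquad E_1=4\eps(t+\kappa)+o(\eps),\qquad
 \beta_1=\frac{1+o(1)}{2\eps(t+\kappa)}.
\]
Here $t+\kappa\ge t+1>0$, so the point is nondegenerate. By \eqref{eq:rec}, $\ell^2=O(1/\eps)$ and
\[
 -\frac{t+\kappa}{\norm m}\,(g_2,w_2)=\bigl(-v(0)+\zeta'\bar e,\ v(0)\bigr)+o(1),\qquad
 \zeta'\coloneqq\frac\zeta{2\norm m}.
\]
Write $\phi=\phi(0)\in(0,2/5)$. If $p_2<0$, choose $\zeta'=\cos\phi/(p_1\cos\phi-p_2\sin\phi)$. Then $-v(0)+\zeta'\bar e$ is a negative multiple of $e(0)$, and \eqref{eq:launch} holds after normalization.

If $p_2>0$, choose $\zeta'=\sin\phi/(p_1\sin\phi+p_2\cos\phi)$. Then $-v(0)+\zeta'\bar e$ is a negative multiple of $f(0)$. We have a state with frame $(f(0),e(0))+o(1)$ and $(\xi,\eta)=(\cos\phi,\sin\phi)+o(1)$. A third step \eqref{eq:state} has $1\le\beta=O(1)$ and $\ell=O(1)$. It changes $w$ by $O(\eps)$ and interchanges the frame vectors up to $o(1)$. Again \eqref{eq:launch} holds.
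\end{proof}

\subsection{Closing the orbit}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Attach the index $i$ to the objects of Section~\ref{ssec:flow} built from $\nu_i$. At the solution of Lemma~\ref{lem:cycle}, let $J_i$ be the sign matrix with $J_iv_i(s_i^*)=\nu_{i+1}^*$, and put $\bar e_{i+1}^*=J_iu_i(s_i^*)$.

The triple $(\nu_{i+1}^*,s_{i+1}^*,\bar e_{i+1}^*)$ is admissible. Indeed, $\scal{\bar e_{i+1}^*}{m_{i+1}}=\gamma_i(s_i^*)>0$. Moreover, $J_in_i(s_i^*)$ is orthogonal to $\bar e_{i+1}^*$, while
\[
 \scal{J_in_i(s_i^*)}{m_{i+1}}=\scal{n_i(s_i^*)}{\Gamma v_i(s_i^*)}
\]
is a positive multiple of $\scal{\nu_i^*}{\Gamma m_i}=\norm{m_i}^2$. So $m_{i+1}$ is not parallel to $\bar e_{i+1}^*$.

Take the ten real unknowns $X=(\nu_i,s_i,\bar e_i,\chi_i)_{i=1,2}$, where $\chi_i\in\RR$, $\nu_i$ is given by two local coordinates, and $\bar e_i\perp\nu_i$ by an angle. Write the equations
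\begin{equation}\label{eq:limit}
 \bigl(J_iv_i(s_i),J_iu_i(s_i),0\bigr)=(\nu_{i+1},\bar e_{i+1},\chi_{i+1}),\qquad
 \mathcal T(\nu_i,s_i)=\mathcal T_i
\end{equation}
in these coordinates as $F_0(X)=0$. They hold at $X^*=(\nu_i^*,s_i^*,\bar e_i^*,0)_{i=1,2}$. They consist of \eqref{eq:cycle} and four equations that express $\bar e_i,\chi_i$ through the other unknowns. Hence $F_0'(X^*)$ is invertible. Fix a closed ball $\mathcal B$ about $X^*$ on which the triples are admissible, $|\chi_i|\le1$, and
\begin{equation}\label{eq:ball}
 \norm{X-X^*-F_0'(X^*)^{-1}F_0(X)}\le\tfrac12\norm{X-X^*}.
\end{equation}

For $X\in\mathcal B$ and $i=1,2$, start from \eqref{eq:landing} with the $i$th triple, $\zeta_i=\zeta(\nu_i,s_i,\bar e_i)$, and $\mu=\eps^{-2/5}\chi_i$. Run the return and then the slow phase. Denote the resulting value of $\tau$ by $\tau_i$, and mark the final state with a superscript $(i)$. Put $K_i=\lceil\eps^{-1/3}\mathcal T_i\rceil$. We shall solve
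\begin{align}
 \eps^{1/3}\bigl(\tau_i-K_i-\tfrac12\eps^{5/8}\zeta_{i+1}\bigr)&=0,\label{eq:exact1}\\
 \bigl(J_if^{(i)},J_ie^{(i)},\eps^{2/5}\mu^{(i)}\bigr)&=(\nu_{i+1},\bar e_{i+1},\chi_{i+1}).\label{eq:exact2}
\end{align}
By Lemma~\ref{lem:slow}, the left side of \eqref{eq:exact1} is continuous on $\mathcal B$ and equals $\mathcal T(\nu_i,s_i)-\mathcal T_i+o(1)$. Let $Z\subseteq\mathcal B$ be the closed set on which \eqref{eq:exact1} holds for both $i$. Since $\tau-K\in[-\frac12,\frac12)$, on $Z$ the $i$th slow phase has $K=K_i$ and ends with $\xi^{(i)}=\eps\zeta_{i+1}$. On $Z$, the eight coordinate equations \eqref{eq:exact2} therefore differ from their counterparts in \eqref{eq:limit} by continuous functions of size $o(1)$. Extend these differences to $\mathcal B$, with the same bounds, by Tietze's theorem (by zero if $Z$ is empty).

We obtain a continuous map $F_\eps=F_0+o(1)$ on $\mathcal B$ whose zeros solve \eqref{eq:exact1} and \eqref{eq:exact2}. By \eqref{eq:ball}, the map $X\mapsto X-F_0'(X^*)^{-1}F_\eps(X)$ sends $\mathcal B$ into itself for small $\eps$. Brouwer's theorem gives a zero of $F_\eps$.

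At this zero, $\chi_i>0$ by \eqref{eq:exact2}, so all steps are true CRM steps. Each slow phase ends at the other starting state, up to a sign matrix and a scalar. Let $x$ be the point given by the first starting state. Then
\[
 C_T^N(x)=\varrho\,J_1J_2x\qquad\text{with}\quad N\ge\mathcal T_1\eps^{-1/3}.
\]
By Lemmas~\ref{lem:slow}(b) and~\ref{lem:return}, $|\varrho|$ is bounded below by an absolute positive constant, and
\[
 (1-\varrho^2)\norm x^2=\sum\ell^2=O(1/\eps).
\]
On the plane $j=-1$, the operator $D$ has norm $\sqrt a$. The corresponding entry of $w=\nu_1+o(1)$ is bounded away from zero. Hence $\norm x^{-2}=O(a)$, and $1-\varrho^2=O(a/b)$. Together with the lower bound on $|\varrho|$, this gives $-\log|\varrho|=O(a/b)$.

Consequently, $\rho\coloneqq|\varrho|^{1/N}$ satisfies $-\log\rho=O(a/b^{2/3})$. The positive sequence $\rho^{-k}\norm{C_T^k(x)}$ has period $N$. Take for $x_0$ an iterate at which it is smallest. Then $\norm{x_k}\ge\rho^k\norm{x_0}$ for all $k$.
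\end{proof}

\section{An explicit rate and a special configuration}\label{sec:special}

\subsection{A closed-form bound for $b\le1/2$}

The next proof compares CRM with a method that has fixed coefficients, an idea developed for subspace searches by \citet{DT2020}. The comparison goes through the numerical radius. \citet[Theorem~5.1]{LZ2026} obtained a numerical-radius bound of this kind for Anderson acceleration.

\begin{proposition}[Explicit rate]\label{prop:explicit}
If $b\le1/2$, then for every $x_0\in\RR^n$ and $k\ge1$,
\[
 \norm{x_k-\bar x_0}\le\sqrt{6k}\;\hat\rho^{\,k}\norm{x_0-\bar x_0},
\]
with $\hat\rho\le c_F^2$ as in \eqref{eq:rhohat}.
\end{proposition}

\begin{proof}
Put $S=\sin2\theta_p$ and $L=\Id-2(SA+D)/(a+b+S)$. Since $b<1$, the only summands of $(U\cap V)^\perp$ are $U^\perp\cap V^\perp$ and the principal planes. On a plane with angle $\theta$, in a suitable orthonormal basis,
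\[
 (a+b+S)L=(a+b-2\sin^2\theta)\Id+\begin{pmatrix}S&-\sin2\theta\\\sin2\theta&-S\end{pmatrix}.
\]
At a unit vector $(z_1,z_2)\in\mathbb C^2$, the quadratic form of the last matrix is $S(|z_1|^2-|z_2|^2)+2i\sin2\theta\operatorname{Im}(z_1\bar z_2)$. Its modulus is at most $S$, because $\sin2\theta\le S$. On $U^\perp\cap V^\perp$, the operator $(a+b+S)L$ is the scalar $a+b-S$, whose modulus is at most $b-a+S$ since $a\le S$. Thus $|\scal{Lz}z|\le\hat\rho\norm z^2$ on the complexification of $(U\cap V)^\perp$.

Since $Lx_j\in W_{x_j}$, Fact~\ref{fact:BBS} gives $\scal{Lx_j}{x_{j+1}}=\norm{x_{j+1}}^2$. For $\rho>\hat\rho$, set $z(\varphi)=\sum_{j=0}^k\rho^{-j}\exp(ij\varphi)x_j$. Averaging $\exp(i\varphi)\scal{Lz(\varphi)}{z(\varphi)}$ over a period yields
\[
 \rho\sum_{j=1}^k\rho^{-2j}\norm{x_j}^2\le\hat\rho\sum_{j=0}^k\rho^{-2j}\norm{x_j}^2.
\]
Hence $(\rho-\hat\rho)\rho^{-2k}\norm{x_k}^2\le\hat\rho\norm{x_0}^2$. The choice $\rho=\hat\rho(1+\frac1{2k})$ proves the bound. Finally, $a+b+S\le2$ gives $\hat\rho\le1-a=c_F^2$.
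\end{proof}

\subsection{The case $\dim U>\dim V$}

An orbit in $V$ has no component in $U\cap V^\perp$. A general orbit may have one, and this can cancel the benefit of a small $\theta_p$.

\begin{example}\label{ex:dim}
Let $\RR^5$ be the orthogonal sum of two principal planes with the same angle $\theta<\pi/4$ and a line in $U\cap V^\perp$. Then $\theta_F=\theta_p=\theta$ and $\rho_V=0$. Choose unit vectors $e_1\in V$ in the first plane, $e_2\in R_U(V^\perp)$ in the second, and $e_3$ on the line. Put $t=\cos2\theta$ and
\[
 x=\sqrt{1+t}\,e_1+\sqrt{1-t}\,e_2+\sqrt{t(1-t)}\,e_3,\qquad
 \rho=\frac t{2-t}=\frac{1-2a}{1+2a}.
\]
The point $x'=-\rho x+(1+\rho)P_VR_Ux$ lies in $W_x$. It is obtained by multiplying the three coefficients of $x$ by $\rho$, $-\rho$, and $-\rho$. Its inner products with $x$, $R_Ux$, and $R_VR_Ux$ all equal $\rho t(1+t)$, so $C_T(x)=x'$. Signs do not affect this computation, and therefore $\norm{C_T^k(x)}=\rho^k\norm x$ for all $k$. As $\theta\to0$, $-\log\rho\sim4a$. This is the order given by Theorem~\ref{thm:main}(i) with $b=1$.
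\end{example}

\section{Concluding remarks and open questions}\label{sec:end}

For $\dim U\le\dim V$ and $a\le b/2$, the worst-case cost of CRM per digit has order $b/a$ from $V$ and order $b^{2/3}/a$ from a general point. Three questions remain. The first is the exact worst-case rate as a function of both angles. The second is its order when $a/b\to1$, where our upper bounds hold but the lower bound does not apply. The third concerns typical behavior. The orbit of Section~\ref{sec:lower} has to be aimed precisely, and we do not know whether almost every starting point has asymptotic rate $\exp(-\Omega(a/b))$.

\end{document}
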